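# Hysteresis in Quantile Thresholding, and How Slow Kill Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Shen and Barbu proved that all fixed points of iterative quantile thresholding attain the minimax prediction rate under a restricted isometry condition. This paper asks how accurate their individual coefficients are. For an isotropic Gaussian design, we determine the sup-norm error of the worst fixed point up to logarithmic factors and find that its order depends on the learning rate. With $q$ features retained, every fixed point is optimal once the sample size $n$ exceeds $q^2$ for a conservative learning rate, $q^{3/2}$ for the restricted-isometry learning rate, and $q^{4/3}$ for the learning rate $1/n$. All three exponents are sharp. The excess error is a memory of the starting point, and it occurs even when the iteration starts from zero. Slow kill erases this memory and reaches the exponent $4/3$ from every start with restricted-isometry learning rates. We also find the critical exponent of its starting quantile.

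## I. Introduction

This paper studies what a sparse estimator remembers about the way it was computed. Let $y=X\beta^*+\epsilon$, where $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ and $\|\beta^*\|_0\le s$. Without $\ell_2$-shrinkage, the slow kill algorithm of She, Shen and Barbu [1] is

$$
\beta^{(t+1)}=\Theta^{\#}\big\{\beta^{(t)}+\rho_{t+1}^{-1}X^T(y-X\beta^{(t)});\,q_{t+1},0\big\}. \tag{1}
$$

Here $\Theta^\#(\cdot;k,0)$ keeps the $k$ entries of largest magnitude, and $q_t$ decreases to a prescribed size $q>s$, as in [2]. Constant $q_t$ and $\rho_t$ give iterative hard thresholding (IHT) [3].

The theory in [1] favors large learning rates $1/\rho_t$ and large initial quantiles because they weaken the regularity conditions. A Gaussian design with $n\gg q\log p$ meets the conditions for the prediction bound with room to spare, so both devices might appear unnecessary there. The coordinatewise error tells a different story. We consider three questions.

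(a) *Learning rate.* Can $\rho$ change the order of the statistical error of a fixed point?

(b) *Initialization.* If poor fixed points exist, does the usual zero start lead to one?

(c) *Backward control.* Can decreasing quantiles give a better error rate than a fixed quantile on the same data?

All three answers are yes.

- Up to logarithmic factors, the worst fixed point has sup-norm error
$$\frac1{\sqrt n}+\frac{q}{n}\cdot\frac{\rho-n+q}{n},\qquad n\le\rho\le 2n .$$
This holds for every signal, whatever its strength.
- The second term is attained by IHT started from zero, for suitable signals and $\rho-n\gtrsim\sqrt{nq\log p}$.
- Slow kill removes that term if it cools from a quantile of order $q(p/q)^{1-(n/\rho)^2}$, provided this quantile is slightly below $n^{3/4}$. The exponent of $p/q$ cannot be lowered.

Section II treats a fixed quantile and compares the results with earlier work. Section III treats decreasing quantiles, and Section IV concludes. The proofs are in the appendix.

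*Notation and setting.* The entries of $X$ and $\epsilon$ are independent $N(0,1)$, and $\beta^*$ is deterministic. Other noise levels follow by scaling. Write

$$L=\log p,\qquad \lambda=\sqrt{L/n},\qquad z=X^T\epsilon/n .$$

Thus $\lambda$ is the optimal sup-norm rate. For a fixed $a\in(0,1/4)$, we assume that $n$ is large and

$$
n\le p\le n^{1/a},\qquad \sqrt n\,L\le q\le n^{1-a},\qquad s\le(1-a)q. \tag{2}
$$

Positive constants $c,C$ depend only on $a$ and on parameters declared fixed, and may change from line to line. "With high probability" (whp) means with probability at least $1-C/p$, uniformly in $\beta^*$. We use $\wedge$ and $\vee$ for minimum and maximum. Feature $j$ is *null* if $\beta_j^*=0$. Ties in $\Theta^\#$ may be broken arbitrarily.

## II. How Accurate Is the Worst Fixed Point?

Define the *score* vector

$$v(\beta)=\beta+X^T(y-X\beta)/n,$$

which is the usual debiased estimator for an isotropic design. Let $\mathcal F(\rho)$ be the set of fixed points of (1) with $q_t\equiv q$ and $\rho_t\equiv\rho$. These are the $\Theta^\#$-estimators of [1]. Almost surely, they are exactly the least squares fits $\hat\beta$ on sets $S$ of size $q$ for which

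$$
\max_{j\notin S}|v_j(\hat\beta)|\le\frac\rho n\,\min_{j\in S}|v_j(\hat\beta)|. \tag{3}
$$

An excluded feature must therefore beat an included one by the factor $\rho/n$ to replace it. Features with scores inside this band keep whatever status they were given earlier. This is the hysteresis of the title. Each such feature has a tiny effect on the other coefficients, but the effects can share a sign.

### A. Coordinatewise error: upper and lower bounds

**Theorem 1.** *Let $r(\rho)=q\wedge\{(\rho/n-1)_+\,qL+q^2L^3/n\}$. With high probability, the following hold for all $\rho\in(0,2n]$ simultaneously.*

*(i) $\mathcal F(\rho)$ is empty if $\rho\le n-CqL$ and nonempty if $\rho\ge n$.*

*(ii) The supports of any two members of $\mathcal F(\rho)$ differ in at most $Cr(\rho)$ features.*

*(iii) Every $\hat\beta\in\mathcal F(\rho)$ satisfies*

$$
\|v(\hat\beta)-\beta^*-z\|_\infty\le C\lambda^2\{\sqrt q+r(\rho)\},\qquad c\lambda\le\|\hat\beta-\beta^*\|_\infty\le C\{\lambda+\lambda^2r(\rho)\}.
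$$

The next theorem shows that the extra term is real and can be placed on any coordinate. Put

$$\delta=(\rho-n+q)/n .$$

**Theorem 2.** *Let $j\le p$ and $\rho\in[n,2n]$ be deterministic, with $\delta q\lambda\ge C$. With high probability, some $\hat\beta\in\mathcal F(\rho)$ has*

$$|\hat\beta_j|\ge|\beta_j^*|+c\,\delta\,qL/n .$$

Together, the theorems give, for $n\le\rho\le2n$,

$$
c\Big\{\lambda+\delta\,\frac{qL}{n}\Big\}\le\max_{\hat\beta\in\mathcal F(\rho)}\|\hat\beta-\beta^*\|_\infty\le C\Big\{\lambda+(1\wedge\delta L^3)\,\frac{qL}{n}\Big\}. \tag{4}
$$

The band does not close at $\rho=n$. Fitting $q$ features leaves about $n-q$ residual degrees of freedom, and this accounts for the term $q/n$ in $\delta$.

The convergence theory of [1] asks for $\rho\ge\rho_+(2q)$, where $\rho_+(k)$ is the largest $k$-sparse eigenvalue of $X^TX$. With high probability,

$$
n+\sqrt{nq}\le\rho_+(2q)\le n+C\sqrt{nqL}. \tag{5}
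$$

**Corollary 1.** *Let $q=\lceil n^\gamma\rceil$ with $\gamma>1/2$ fixed, and define $\gamma_c$ by the table.*

| Inverse learning rate $\rho$ | Excess error, up to logarithms | $\gamma_c$ | Sample size needed |
|---|---|---|---|
| $\kappa n$, with $\kappa\in(1,2]$ fixed | $q/n$ | $1/2$ | $q^2$ |
| $\rho_+(2q)$ | $(q/n)^{3/2}$ | $2/3$ | $q^{3/2}$ |
| $n$ | $(q/n)^2$ | $3/4$ | $q^{4/3}$ |

*If $\gamma<\gamma_c$, then whp every fixed point has $\|\hat\beta-\beta^*\|_\infty\le C\lambda$ and $\sqrt n\|v(\hat\beta)-\beta^*-z\|_\infty\le n^{-c}$. If $\gamma>\gamma_c$, then whp some fixed point has sup-norm error at least $n^c\lambda$.*

**Remark 1 (Selection and inference).** Suppose $\gamma<\gamma_c$. If the nonzero coefficients exceed $C\lambda$, every fixed point ranks all true features above all null ones. Also, the interval $v_j(\hat\beta)\pm1.96/\sqrt n$ has asymptotic coverage 95%, even when the fixed point is chosen after looking at the data.

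Suppose instead that $\gamma>\gamma_c$ and that there are $s\asymp q$ nonzero coefficients of order $\lambda$. By Lemma 1 in the appendix, some of their estimates are $O(\lambda)$. Theorem 2 then supplies a fixed point in which a prescribed null feature outranks them.

**Remark 2 (Comparison with earlier work).** The closest result is Theorem 2 of [1]. It bounds the sup-norm error of all fixed points under an $\ell_\infty$-curvature condition, of the kind used for the lasso in [4], [5]. For Gaussian designs, such conditions take about $q^2$ observations. Bounds that hold uniformly over all submodels [6] have a remainder of order $qL/n$ and stop at the same point. The analyses of IHT in [3], [7], [8] concern function values or $\ell_2$ errors. Corollary 1 passes the quadratic barrier and shows how far one can go.

Chen, Li, Tian and Zhu [9] proved that about $s^2$ observations are necessary for any method when signal and noise may depend on $X$. When they do not, a three-stage method with sample splitting needs only about $s\log p$. Our signal and noise are independent of $X$, and only the choice of fixed point is adaptive. The exponents above therefore describe the algorithm and are not information-theoretic limits.

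Debiasing beyond $s=\sqrt n$ is known for the lasso with known design covariance [10], [11]. The threshold $n^{2/3}$ in [11] arises from omitting a degrees-of-freedom adjustment for a unique convex solution. Here it arises from the multiplicity of solutions. That larger steps leave fewer fixed points is well known [12], [13]. We are not aware of an earlier result that converts this into a sharp error rate.

### B. The bias under zero initialization

The fixed point in Theorem 2 is constructed using $\beta^*$. The plain algorithm can find an equally poor one by itself.

**Theorem 3.** *Fix $M>0$. There are constants $c_1,C_0$ with the following property. Let $\rho\in[n+C_0\sqrt{nqL},\,2n]$ be deterministic. Suppose $\beta_1^*=c_1\delta$ and $|\beta_j^*|\le M\lambda$ for $j\ge2$. Run (1) from $\beta^{(0)}=0$ with $q_t\equiv q$ and $\rho_t\equiv\rho$. With high probability, the support never changes after the first step, and the iterates converge to a limit with*

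$$\hat\beta_1-\beta_1^*\le-c\,\delta\,qL/n+C\lambda .$$

The first step favors features whose sample correlation with $x_1$ happens to help the fit. Hysteresis keeps them in the model, where they absorb part of $\beta_1^*$. Further iterations cannot repair this.

## III. Erasing the Memory by Backward Quantile Control

A large quantile lowers the entry threshold. Once it is low enough, nearly every feature that belongs in the final model enters, whatever its history. During cooling, these features compete as incumbents, so the factor $\rho/n$ in (3) no longer separates them. The mechanism resembles the wiping-out property of the Preisach model of hysteresis [14]. The difficulty is that every deletion perturbs all remaining scores.

**Theorem 4.** *Let $Q$ be an integer with $q\le Q\le n^{3/4}/L^5$.*

*(i) Let $1\le\kappa\le2$ and $K=\lceil10L\rceil$, and suppose*

$$
Q\ge C_0\,q\,(p/q)^{1-1/\kappa^2} \tag{6}
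$$

*for a large constant $C_0$. With high probability, the following holds for all $\beta^{(0)}\in\mathbb R^p$, all sequences $\rho_t\in[n,\kappa n]$, and all $T_0\ge C_0\{L+\log(1+\|\beta^{(0)}-\beta^*\|_2)\}$. Under the schedule*

$$q_t=Q\quad(t\le T_0),\qquad q_{T_0+k}=q+\lfloor(2/3)^k(Q-q)\rfloor\quad(1\le k\le K),$$

*the iterate at time $T=T_0+K$ is $q$-sparse and satisfies*

$$
\|\beta^{(T)}-\beta^*\|_\infty\le C\lambda,\qquad \sqrt n\,\|v(\beta^{(T)})-\beta^*-z\|_\infty\le C/L .
$$

*(ii) Fix $\kappa\in(1,2]$ and $\gamma<1-1/\kappa^2$. Suppose $Q\le q(p/q)^\gamma$, $\beta^*=0$ and $\rho_t\equiv\kappa n$. With high probability, there is a start with $\|\beta^{(0)}\|_2\le1$ such that every schedule $Q\ge q_1\ge\dots\ge q_T=q$ with $1\le T\le L^2$ gives*

$$\|\beta^{(T)}\|_\infty\ge c\,q\sqrt L/n\ge cL\lambda .$$

Part (i) concerns update (1) itself, with one gradient step per iteration and no refitting or sample splitting. The start and the learning rates may depend on the data. In particular, $\beta^{(0)}$ may be the output of an earlier phase with much larger quantiles.

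Consider the choice $\rho_t=\rho_+(2q_t)$ suggested in [1]. By (5) we may take $\kappa=1+1/L$, and then (6) only requires $Q\ge Cq$. Slow kill is thus optimal from every start once $n\gtrsim q^{4/3}$, up to logarithms. At $\rho=\rho_+(2q)$, a fixed quantile needs $n\gtrsim q^{3/2}$ for the same guarantee.

The separation also holds at a common learning rate and a common start. Take $p=n^{1.2}$, $q=n^{0.6}$, $\rho=1.1n$, $\beta^{(0)}=0$, and a signal as in Theorem 3. IHT converges to an estimate with sup-norm error at least $cn^{-0.4}L$. Slow kill with $Q=n^{0.72}$ attains $Cn^{-0.5}\sqrt L$ in $O(L)$ iterations.

## IV. Summary

The fixed points of quantile thresholding share a prediction bound, but their coordinatewise errors can differ by powers of $n$. The learning rate sets the width of a hysteresis band, and this width determines the worst bias. Backward quantile control removes the bias when it starts above a critical quantile. Two devices introduced in [1] to relax regularity conditions thus improve the error rate itself.

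The results are theoretical and are limited to isotropic Gaussian designs, squared loss and zero shrinkage. We have not optimized the logarithmic factors. For $n-CqL<\rho<n$, we have only the upper bound on the excess error. We also do not know whether slow kill remains optimal beyond $q=n^{3/4}$.

## Appendix

### A. Preliminaries

Let $G=X^TX/n$. Let $P_S$ be the projection onto the span of $X_S$, and let $\|u\|_{(m)}=\max_{|R|\le m}\|u_R\|_2$. Unmarked vector norms are Euclidean. We have

$$
v(\beta)-v(\beta')=(I-G)(\beta-\beta'),\qquad v(\beta^*)=\beta^*+z. \tag{7}
$$

The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [15, Theorem 6.1]. By a union bound, whp

$$
\|(I-G)u\|_{(m)}\le C\lambda\sqrt{k+m}\,\|u\|\qquad\text{whenever }\|u\|_0\le k,\ k+m\le n/L. \tag{8}
$$

Also, whp $\|z\|_\infty\le C\lambda$ and $\|\epsilon\|^2/n=1+O(\lambda)$. By (2), $\lambda\sqrt q$ tends to zero faster than any power of $1/L$, and $q/n\ge\lambda\sqrt L$.

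Put $\Psi(x)=p\,\mathbb P\{|N(0,1/n)|>x\}$. For $x\asymp\lambda$, Mills' inequalities give

$$
\Psi(x)\asymp pL^{-1/2}e^{-nx^2/2},\qquad -(\log\Psi)'(x)\asymp L/\lambda. \tag{9}
$$

Given $\epsilon$, the $z_j$ are independent $N(0,\|\epsilon\|^2/n^2)$. Chernoff's bound and monotonicity show that whp

$$
\Psi(x)/2\le\#\{j\text{ null}:|z_j|>x\}\le2\Psi(x)\qquad\text{whenever }\Psi(x)\ge n^{1/3}. \tag{10}
$$

We work on these events. Union bounds over polynomially many Gaussian tail events are left implicit. We often use the following counting rule: if $\|u\|_{(m)}^2/x^2<\lfloor m\rfloor$, then at most $\|u\|_{(m)}^2/x^2$ entries of $u$ exceed $x$ in magnitude.

Finally, let $\tilde\epsilon=\epsilon+\beta_i^*x_i$. Given $(X_{-i},\tilde\epsilon)$, the column $x_i$ is Gaussian with mean $\beta_i^*\tilde\epsilon/(1+\beta_i^{*2})$ and covariance at most $I$. So for any $f$ determined by $(X_{-i},\tilde\epsilon)$, with probability at least $1-p^{-5}$,

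$$
\Big|x_i^Tf-\frac{\beta_i^*\,\tilde\epsilon^Tf}{1+\beta_i^{*2}}\Big|\le C\sqrt L\,\|f\|. \tag{11}
$$

### B. Proofs of Theorem 1 and Corollary 1

For $|S|=q$, let $\beta^S$ be the least squares fit on $S$ and let $v^S=v(\beta^S)$. Note that $v^S=\beta^S$ on $S$. Given $E\subset S$ with $|E|\le2$, call $(S,E)$ *$\tau$-stable* if

$$\max_{j\notin S}|v_j^S|\le(1+\tau)h,\qquad\text{where } h=\min_{j\in S\setminus E}|v_j^S| .$$

Let $S_E$ minimize the residual sum of squares among sets of size $q$ containing $E$. Four lemmas are needed. Each holds whp, simultaneously over the pairs and values of $\tau$ that it mentions.

**Lemma 1.** *If $(S,E)$ is $\tau$-stable with $0\le\tau\le1$, then $\|\beta^S-\beta^*\|\le C\lambda\sqrt q$ and $h\asymp\lambda$. If $\tau\le1/L$, then $\Psi(h)\asymp q$.*

**Lemma 2.** *If $(S,E)$ is $\tau$-stable with $q\lambda^2\le\tau\le1/L$, then*

$$\#\{j:\,\big||v_j^S|-h\big|\le\tau\lambda\}\le C\tau qL .$$

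*For a large constant $C_0$, no pair $(S,\emptyset)$ is $(-C_0q\lambda^2)$-stable.*

**Lemma 3.** *Let $0\le\tau\le1$ and $r_\tau=q\wedge(\tau qL+q^2L^3/n)$. Any two $\tau$-stable pairs $(S,E)$ and $(S',E')$ satisfy $|S\triangle S'|\le Cr_\tau$ and $\|v^S-v^{S'}\|_\infty\le C\lambda^2r_\tau$.*

**Lemma 4.** *(a) Each $(S_E,E)$ is $C\lambda$-stable. (b) For each $j$, $|v_j^{S_{\{j\}}}-\beta_j^*-z_j|\le C\lambda^2\sqrt q$. (c) The pair $(S_\emptyset,\emptyset)$ is $(-cq/n)$-stable.*

Part (i) of Theorem 1 follows from (3), Lemma 2 and Lemma 4(c). Now take $\tau=(\rho/n-1)_+\vee C\lambda$, so that $r_\tau\le Cr(\rho)$. All fixed points and all pairs $(S_{\{j\}},\{j\})$ are $\tau$-stable. Lemma 3 gives (ii). Combined with Lemma 4(b), it also gives the score bound in (iii). The bounds on $\hat\beta$ follow because $\|\hat\beta-v(\hat\beta)\|_\infty\le2h\le C\lambda$, and because the support contains a null feature with coefficient at least $h\ge c\lambda$ in magnitude.

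The upper bound in (5) follows from (8). For the lower bound, let $w=(x_k^Tx_1)_{2\le k\le2q}$ and $f=\sum_kw_kx_k/\|w\|$. Then $x_1^Tf=\|w\|=(1+o(1))\sqrt{2nq}$, and the squared norm of the part of $f$ orthogonal to $x_1$ is $\chi^2_{n-1}$. Hence

$$\rho_+(2q)\ge\|x_1+f\|^2/2\ge n+\|w\|-C\sqrt{nL}.$$

Since $\mathcal F(\rho)$ increases with $\rho$, Corollary 1 follows from (5) and Theorems 1 and 2. ∎

**Proof of Lemma 1.** Let $u=\beta^S-\beta^*$ and $e=v^S-\beta^*$. By (7) and (8), $\|e\|_{(2q)}\le C\lambda\sqrt q+o(1)\|u\|$. At least $aq-2$ null features have $|e_j|\ge h$, so $h\le C\|e\|_{(2q)}/\sqrt q$. On $S$ we have $u=e$, and off $S$ we have $|u_j|\le|e_j|+2h$. Thus $\|u\|\le C\|e\|_{(2q)}$. It follows that $\|u\|\le C\lambda\sqrt q$ and $h\le C\lambda$.

Now $\|e-z\|_{(q)}\le C\lambda^2q$, so $|e_j-z_j|\le\lambda/L$ for all but $o(q)$ features. At most $q$ scores exceed $(1+\tau)h$ in magnitude. By (10), $\Psi((1+\tau)h+\lambda/L)\le Cq$, which forces $h\ge c\lambda$. At least $aq-2$ null scores reach $h$, so $\Psi(h-2\lambda/L)\ge cq$. For $\tau\le1/L$, these bounds and (9) give $\Psi(h)\asymp q$. ∎

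**Proof of Lemma 2.** We use a weighted first moment, in the spirit of counts of metastable states in spin glasses [16].

*Step 1: the scores of a fixed set.* By Lemma 1, it suffices to consider sets $S$ for which $b=\beta^*_{S^c}$ has $\|b\|^2\le Cq\lambda^2$. Fix such a set. Put $\omega^2=1+\|b\|^2$ and $e=X_{S^c}b+\epsilon$. Then $e\sim N(0,\omega^2I)$ is independent of $X_S$.

The vector $v^S_S-\beta_S^*=(X_S^TX_S)^{-1}X_S^Te$ is spherically symmetric. For a fixed unit vector $u$, the reciprocal of $u^T(X_S^TX_S)^{-1}u$ is $\chi^2_{n-q+1}$ [17, Theorem 3.2.12]. So $v^S_S-\beta_S^*$ has the law of $\omega N/\sqrt{nU}$, with $N$ standard Gaussian and $nU\sim\chi^2_{n-q+1}$ independent. It is independent of $V=\|P_S^\perp e\|^2/(n\omega^2)$, and $nV\sim\chi^2_{n-q}$.

Given $(X_S,e)$, the rows of $X_{S^c}$ are independent $N(be_i/\omega^2,\,I-bb^T/\omega^2)$. Hence, conditionally,

$$v^S_{S^c}\sim N\big(Vb,\ (\omega^2V/n)(I-bb^T/\omega^2)\big).$$

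The matrix $I-bb^T/\omega^2$ has inverse $I+bb^T$ and determinant $\omega^{-2}$. This density is therefore at most $\omega\le2$ times that of $N(Vb,\omega^2VI/n)$.

In summary, the law of $v^S$ is at most twice a mixture, over independent $U$ and $V$, of product laws. Under each product law,

$$v_j=c_j(\beta_j^*+c_j'N_j/\sqrt n).$$

Let $\nu=|U-1|+|V-1|$. When $\nu\le1/L$, we have $|c_j-1|+|c_j'-1|\le C(q\lambda^2+\nu)$. The event $\nu>1/L$ has probability at most $4e^{-cn/L^2}$. This remains negligible after summing over the at most $p^{q+2}$ pairs $(S,E)$, so we discard it.

*Step 2: one coordinate.* Let $\pi_j(x)=\mathbb P(|\beta_j^*+N_j/\sqrt n|>x)$. Set $w_j=qL/p$ for null features and $w_j=\sqrt L$ for the others, so that $\sum_jw_j\le2qL$. Whenever $\Psi(x)\asymp q$, the product laws satisfy

$$
|\mathbb P(|v_j|>x)-\pi_j(x)|\le C(q\lambda^2+\nu)w_j,\qquad|\pi_j'(x)|\le Cw_j/\lambda. \tag{12}
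$$

For null features this follows from (9), which also gives $|\pi_j'(x)|\ge cw_j/\lambda$. For the others, use that the density is $O(\sqrt n)$ and that replacing $c_j'$ by $1$ costs $O(|c_j'-1|)$ in total variation. The bounds are uniform in $S$.

*Step 3: summing over sets.* It suffices to treat $O(L)$ geometrically spaced values of $\tau$. Round $h$ to a multiple $h_0$ of $\tau\lambda$. There are at most $Cn$ relevant values, each with $\Psi(h_0)\asymp q$. Let $H=[h_-,h_+]$ with $h_\pm=h_0\pm C\tau\lambda$, wide enough to contain $[h-\tau\lambda,(1+\tau)h+\tau\lambda]$. Define

$$\phi_1(x)=1_{|x|\ge h_-}+1_{|x|\in H},\qquad\phi_0(x)=1_{|x|\le h_+}+1_{|x|\in H}.$$

If $(S,E)$ is $\tau$-stable and at least $m+2$ scores have magnitude in $H$, then

$$\prod_{j\in S\setminus E}\phi_1(v_j^S)\prod_{j\notin S}\phi_0(v_j^S)\ge2^m .$$

By (12), under a product law,

$$\mathbb E\phi_1(v_j)\le\pi_j(h_0)+C(\tau+\nu)w_j,\qquad\mathbb E\phi_0(v_j)\le1-\pi_j(h_0)+C(\tau+\nu)w_j .$$

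Multiply these bounds and sum over all $S\supset E$, dropping the size constraint. The sum factorizes and is at most

$$\prod_j\{1+C(\tau+\nu)w_j\}\le e^{C(\tau+\nu)qL}.$$

The chi-square moment generating function gives $\mathbb Ee^{C\nu qL}\le4e^{Cq^2L^2/n}\le4e^{C\tau qL}$. By Markov's inequality, the probability of such a pair is at most $Cp^22^{-m}e^{C\tau qL}$. Since $\tau qL\ge L^4$, taking $m$ to be a large multiple of $\tau qL$ proves the first claim.

*Step 4: nonexistence.* Suppose $(S,\emptyset)$ is $(-\tau)$-stable with $\tau=C_0q\lambda^2$. By Lemma 1, some multiple $h_0$ of $q\lambda^3$ has $\Psi(h_0)\asymp q$, with $|v_j^S|\ge h_0$ on $S$ and $|v_j^S|\le h_0-c\tau\lambda$ off $S$. Repeat Step 3 with the indicators of these two events. The $j$th factor is now at most

$$1+C(q\lambda^2+\nu)w_j-c\tau w_j1_{j\text{ null}}.$$

The expected number of such sets is at most $C\exp\{(C-cC_0)q^2L^2/n\}$, which is negligible for large $C_0$. ∎

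**Proof of Lemma 3.** Write $v=v^S$, $v'=v^{S'}$, $d=\beta^S-\beta^{S'}$ and $D=S\triangle S'$. Let $m=|D|\vee q^2\lambda^2\le2q$.

On $S\cap S'$ we have $d=v-v'$, so $\|d_{S\cap S'}\|\le C\lambda\sqrt q\|d\|$. On $D$, one of the two scores belongs to an excluded feature, so $|d_j|\le|v_j-v_j'|+C\lambda$. Hence $\|d\|\le o(1)\|d\|+C\lambda\sqrt m$, and so $\|d\|\le C\lambda\sqrt m$. Applying (8) separately to $d_D$ and $d_{S\cap S'}$ gives

$$
\|v-v'\|_{(m)}\le C\lambda^2m+C\lambda^3q\sqrt m\le C\lambda^2m. \tag{13}
$$

It remains to show that $m\le Cr_\tau$. We may assume $m=|D|$ and, by symmetry, $h\le h'$. By (13), at least $m/4$ features in $S'\setminus(S\cup E')$ have $|v_j-v_j'|\le C\lambda^2\sqrt m$. These features satisfy

$$h-C\lambda^2\sqrt m\le|v_j|\le(1+\tau)h .$$

Put $\tau'=C(\tau+\lambda\sqrt m)\ge q\lambda^2$. Then $m\le C\tau'qL$, by Lemma 2 if $\tau'\le1/L$ and trivially otherwise. Solving for $m$ gives $m\le C(\tau qL+\lambda^2q^2L^2)$. ∎

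**Proof of Lemma 4.** (a) We use a swap argument as in [12]. Let $S=S_E$, $i\in S\setminus E$ and $l\notin S$. Let $\tilde x_i,\tilde x_l$ be the residuals of $x_i,x_l$ after projection on $X_{S\setminus i}$. Put $\tilde G_{kk'}=\tilde x_k^T\tilde x_{k'}/n$ and $b_k=\tilde x_k^Ty/n$.

Then $v_i^S=b_i/\tilde G_{ii}$ and $v_l^S=b_l-\tilde G_{il}v_i^S$. Optimality of $S$ gives $b_l^2/\tilde G_{ll}\le b_i^2/\tilde G_{ii}$. Therefore

$$
|v_l^S|\le\big\{(\tilde G_{ii}\tilde G_{ll})^{1/2}+|\tilde G_{il}|\big\}|v_i^S|\le\max_\pm\frac{\|P_{S\setminus i}^\perp(x_i\pm x_l)\|^2}{2n}\,|v_i^S|. \tag{14}
$$

By (8), the last factor multiplying $|v_i^S|$ is at most $1+C\lambda$.

(b) The following leave-out device is similar to that of [10]. Given $X_E$, the set $S_E$ and its fitted coefficients outside $E$ depend only on $P_E^\perp X_{-E}$ and $P_E^\perp\epsilon$. They are thus conditionally independent of $X_E^TX_{-E}$.

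For $u=\beta^{S_{\{j\}}}-\beta^*$, the normal equation reads

$$\|x_j\|^2u_j=nz_j-x_j^TX_{-j}u_{-j}.$$

The last term is conditionally $N(0,\|x_j\|^2\|u_{-j}\|^2)$. By Lemma 1 it is $O(n\lambda^2\sqrt q)$. Since $\|x_j\|^2/n=1+O(\lambda)$, (b) follows.

(c) Let $f=(x_i\pm x_l)/\sqrt2$. By the same independence, the variables $x_k^Tf/\|f\|$ for $k\in S_{\{i,l\}}\setminus\{i,l\}$ are conditionally independent standard normals. With probability $1-e^{-cq}$, at least $q/2$ of them exceed $1/2$ in magnitude. By (a) and Lemma 3, $|S_\emptyset\triangle S_{\{i,l\}}|=o(q)$. Thus, for $S=S_\emptyset$,

$$\|P_{S\setminus i}f\|^2\ge\|X_{S\setminus i}^Tf\|^2/(2n)\ge cq .$$

The factor in (14) is then at most $1+C\lambda-cq/n$, and $\lambda=o(q/n)$. ∎

### C. Proof of Theorem 2

We select a model for a slightly perturbed response, and show that it is biased but stable for the true response. Given $j$ and a deterministic $\theta$ with $|\theta|\le1$, put

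$$A=X_{-j},\qquad\epsilon'=\epsilon+\theta x_j,\qquad y'=A\beta^*_{-j}+\epsilon',\qquad z'=A^T\epsilon'/n .$$

The pair $(A,y')$ is a model of the same type, with noise variance $1+\theta^2$. The preceding results apply to it with $p-1$ and $q-1$ in place of $p$ and $q$.

**Lemma 5.** *Let $J\not\ni j$ be a set of size $q-1$ determined by $(A,\epsilon')$. Let $u'$ be the estimation error of the least squares fit of $y'$ on $J$. Suppose that whp $\|u'\|\le C\lambda\sqrt q$ and $\epsilon'^TAu'\ge cqL$. If $|\theta|$ is below a small constant, then whp*

$$\beta_j^{J\cup\{j\}}-\beta_j^*=-\theta\,\Gamma+O(\lambda)\qquad\text{with }\Gamma\asymp q\lambda^2 .$$

Take $|\theta|=c_1\delta$ with $c_1$ small and $\theta\beta_j^*\le0$. Let $J$ be the best subset of size $q-1$ for $(A,y')$, with scores $v'$ and threshold $h'\asymp\lambda$. Lemmas 1 and 4 give $\|u'\|\le C\lambda\sqrt q$.

By (10), there is a set $B$ of $\lfloor aq/2\rfloor$ null features with $|z_k'|\ge c\lambda$. Comparing the fit with the feasible vector $\beta_{-j}^*+z'1_B$ gives

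$$2\epsilon'^TAu'-\|Au'\|^2\ge(1-o(1))\,n\|z_B'\|^2\ge cqL .$$

So Lemma 5 applies to $\hat\beta=\beta^{J\cup\{j\}}$. Since $\delta q\lambda\ge C$, it yields $|\hat\beta_j|\ge|\beta_j^*|+c\delta q\lambda^2$.

It remains to verify (3). Let $b=\hat\beta_j-\beta_j^*+\theta$. Then $y-\hat\beta_jx_j=y'-bx_j$, and $|b|\le2|\theta|$ because $\lambda=o(\delta)$. For $i\ne j$,

$$v_i(\hat\beta)=v_i'-bW_i .$$

Here $W_J$ is the least squares coefficient vector of $x_j$ on $X_J$, and $W_i=x_i^TP_J^\perp x_j/n$ for $i\notin J$. We claim that $\|W\|_\infty\le C\lambda$.

If $i\in J$, then $J$ equals the best subset constrained to contain $i$. Given $x_i$, that constrained subset and the corresponding $W_{J\setminus i}$ are independent of $x_i^TX_{-i}$, as in Lemma 4(b). Hence

$$\|x_i\|^2W_i=x_i^T(x_j-X_{J\setminus i}W_{J\setminus i})$$

coincides with a conditionally centered Gaussian variable of variance $\|x_i\|^2(1+\|W_{J\setminus i}\|^2)$. By (8), $\|W_J\|\le1$. So $|W_i|\le C\lambda$.

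If $i\notin J$, then $J$ equals the best subset constrained to avoid $i$, which is determined by $(X_{-i},\tilde\epsilon)$. Also $|\beta_i^*|\le\|u'\|=o(1)$. Apply (11) with $f=P_J^\perp y'=\epsilon'-Au'$, for which $\tilde\epsilon^Tf=(1+o(1))n$. This gives $v_i'=(1+o(1))\beta_i^*+O(\lambda)$, and so $|\beta_i^*|\le C\lambda$. Now (11) with $f=P_J^\perp x_j$ gives $|W_i|\le C\lambda$.

The claim and Lemma 4(c) imply

$$\min_{i\in J}|v_i(\hat\beta)|\ge(1-C|\theta|)h',\qquad\max_{i\notin J\cup\{j\}}|v_i(\hat\beta)|\le(1-cq/n+C|\theta|)h' .$$

Moreover, $|\hat\beta_j|\ge h'$ when the constant in $\delta q\lambda\ge C$ is large. Since $\rho/n-1+cq/n\ge c\delta$, condition (3) holds strictly for small $c_1$. ∎

**Proof of Lemma 5.** We have $y=y'+(\beta_j^*-\theta)x_j$ and $P_J^\perp y'=\epsilon'-Au'$. Hence

$$(\beta_j^{J\cup\{j\}}-\beta_j^*)\,\|P_J^\perp x_j\|^2=nz_j+\theta\|P_Jx_j\|^2-x_j^TAu' .$$

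Write $x_j=\theta\epsilon'/(1+\theta^2)+N$, where $N\sim N(0,I/(1+\theta^2))$ is independent of $(A,\epsilon')$. The right side becomes

$$nz_j-N^TAu'-\theta\big\{\epsilon'^TAu'/(1+\theta^2)-\|P_Jx_j\|^2\big\}.$$

Its first two terms are $O(n\lambda)$. Since $\|z'\|_\infty\le C\lambda$, both $\epsilon'^TAu'$ and $\|P_J\epsilon'\|^2$ are at most $CqL$. Also $\|P_JN\|^2\le2q$, so $\|P_Jx_j\|^2\le C\theta^2qL+4q$. For small $|\theta|$, the expression in braces therefore lies between $cqL$ and $CqL$. Finally, $\|P_J^\perp x_j\|^2=(1+o(1))n$. ∎

### D. Proof of Theorem 3

Put $\theta=\beta_1^*$, $\alpha=n/\rho$ and $\zeta=X^Ty/n$. Given $c_1$, choose $C_0$ so that $\lambda\sqrt q\le\theta$. In the notation of Appendix C with $j=1$, we have $y'=y$.

Let $J$ index the $q-1$ largest $|\zeta_i|$ among $i\ge2$. Put $S=J\cup\{1\}$ and $h=\min_{i\in J}|\zeta_i|$. By (8),

$$
\zeta_1=(1+o(1))\theta,\qquad\|\zeta_{-1}-\beta_{-1}^*-z'\|_{(q)}\le C\lambda^2q. \tag{15}
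$$

So $h\ge c\lambda$ by (10). By (11), $|\zeta_i|\le C\lambda$ for $i\ge2$.

Let $b^{(t)}$ be gradient descent from zero restricted to $S$. Thus $b_i^{(t+1)}=(1-\alpha)b_i^{(t)}+\alpha v_i(b^{(t)})$ for $i\in S$. Following the leave-one-out method for gradient iterates [18], let $b^{(t,i)}$ be the same sequence on $S\setminus\{i\}$. The iteration matrices have norm at most $2/3$. All these sequences therefore converge geometrically and have norm at most $3\|\zeta_S\|\le C\theta$.

For $i\ge2$, the set $S\setminus\{i\}$ is one of two sets determined by $(X_{-i},y)$. Hence (11) gives $|x_i^TXb^{(t,i)}|/n\le C\lambda\theta$ for $t\le n$. Geometric convergence extends this to all $t$.

Let $B_i=\sup_t|b_i^{(t)}|$. Subtracting the two recursions gives $\|b_{-i}^{(t)}-b_{-i}^{(t,i)}\|\le C\lambda\sqrt q\,B_i$. Consequently,

$$|v_i(b^{(t)})-\zeta_i|\le C\lambda\theta+Cq\lambda^2B_i .$$

Since $B_i\le\sup_t|v_i(b^{(t)})|$, we obtain $B_i\le C\lambda$. Thus $|v_i(b^{(t)})-\zeta_i|\le C\theta h$ for all $i\ge2$ and all $t$. Also $v_1(b^{(t)})=(1+o(1))\theta\gg\lambda$ by (8).

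The first step of IHT selects $S$. Suppose $\beta^{(t)}=b^{(t)}$ for some $t\ge1$. The next input to $\Theta^\#$ has magnitude at least $\alpha(2-\alpha)(1-C\theta)h$ on $S$, and at most $\alpha(1+C\theta)h$ off $S$. As $1-\alpha\ge\delta/4$, the former is larger when $c_1$ is small. By induction, $\beta^{(t)}=b^{(t)}$ for all $t$, and the limit is $\beta^S$.

We finish by checking the hypotheses of Lemma 5. First, $\|u'\|\le2\|\zeta_J\|+\|\beta_{-1}^*\|\le C\lambda\sqrt q$, and so $\|u_J'-z_J'\|\le C\lambda^2q$. Next, $J$ contains at least $aq-1$ null features, so (15) gives $\|z_J'\|^2\ge cq\lambda^2$. Finally, $z'$ has norm at most $C\sqrt{q/n}$ on the deterministic support of $\beta_{-1}^*$. The coordinates outside $J$ thus contribute $O(q\lambda^2/\sqrt L)$ to $z'^Tu'$. It follows that $\epsilon'^TAu'=nz'^Tu'\ge cqL$, and Lemma 5 gives the result. ∎

### E. Proof of Theorem 4

Put $r=\sqrt n/L^2$. Then

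$$
\lambda^2Q^2L^2\le r/L^5,\qquad r\le q/L^3,\qquad\lambda^2r=1/(\sqrt n\,L). \tag{16}
$$

Let $S_t$ be the set selected at step $t$. The input to $\Theta^\#$ at that step is

$$\xi^{(t)}=(1-\alpha_t)\beta^{(t-1)}+\alpha_tv(\beta^{(t-1)}),\qquad\alpha_t=n/\rho_t\in[1/\kappa,1].$$

**Part (i).** Let $S^o=S_\emptyset$, with fit $\beta^o$, scores $v^o$ and threshold $h$. By Lemma 4(c), $S^o=\{j:|v_j^o|\ge h\}$. Theorem 1 at $\rho=n$ gives

$$
\|v^o-\beta^*-z\|_\infty\le C\lambda^2r=o(\lambda/L),\qquad\|\beta^o-\beta^*\|_\infty\le C\lambda. \tag{17}
$$

The rest of the argument is deterministic.

*Step 1: $\ell_2$ accuracy.* For $t\le T_0$, at least $Q-s$ selected features are null. The selection threshold is thus at most $\|\xi^{(t)}-\beta^*\|_{(2Q)}/\sqrt{Q-s}$. For $2\le t\le T_0$ and $Q\ge10q$, (7) and (8) give

$$\|\beta^{(t)}-\beta^*\|\le\Big(1+\sqrt{\tfrac{s}{Q-s}}\Big)\|\xi^{(t)}-\beta^*\|_{(2Q)}\le\tfrac34\|\beta^{(t-1)}-\beta^*\|+C\lambda\sqrt Q .$$

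Also $\|\beta^{(1)}-\beta^*\|\le Cp(1+\|\beta^{(0)}-\beta^*\|)$. Put $t_1=T_0-2K$, $t_2=T_0-K$ and $d^{(t)}=\beta^{(t)}-\beta^o$. The assumption on $T_0$ yields $\|d^{(t)}\|\le C\lambda\sqrt Q$ for $t_1\le t\le T_0$.

*Step 2: an envelope.* Let $e^{(t)}=v(\beta^{(t)})-v^o=(I-G)d^{(t)}$. Define, entrywise,

$$g^{(t_1)}=|d^{(t_1)}|,\qquad g^{(t+1)}=g^{(t)}/2+|e^{(t)}| .$$

By induction, $\beta_j^{(t)}$ lies within $g_j^{(t)}$ of the segment joining $0$ and $v_j^o$. Likewise, $\xi_j^{(t)}$ lies within $g_j^{(t)}$ of the segment joining $v_j^o/\kappa$ and $v_j^o$. Hence, for $t>t_1$,

$$
|v_j^o|/\kappa-g_j^{(t)}\le|\xi_j^{(t)}|\le|v_j^o|+g_j^{(t)}. \tag{18}
$$

By Step 1 and (8), $\|g^{(t)}\|_{(Q)}\le C\lambda^2Q$ for $t_2\le t\le T_0$.

*Step 3: nearly all of $S^o$ enters.* Craig's formula [19] states that

$$\mathbb P\{|N(0,1)|>x\}=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\varphi)}\,d\varphi .$$

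Jensen's inequality then gives $\Psi(h/\kappa)/p\le\{\Psi(h)/p\}^{1/\kappa^2}$. Recall that $\Psi(h)\asymp q$. By (6), (9), (10) and (17), at most $s+C\Psi(h/\kappa)\le Q/2$ features have $|v_j^o|\ge h/\kappa-2\lambda/L$.

Let $t_2\le t\le T_0$. By (16), at most $Cr/L^5$ features have $g_j^{(t)}>\lambda/L$. By (18), fewer than $Q$ inputs reach $h/\kappa-\lambda/L$ in magnitude, so all of them are selected. They include every $j\in S^o$ with $g_j^{(t)}\le\lambda/L$.

Let $B_t$ be the set of members of $S^o$ left out at some time in $[t_2,t]$. We have shown that $|B_{T_0}|\le Cr/L^4$.

*Step 4: the shape of the error.* Let $t\ge T_0$, and suppose $\|g^{(t')}\|_{(Q)}=O(\lambda^2Q)$ for all $t'\in[t_2,t]$. At each such time, all but $o(q)$ null features have $g_j^{(t')}\le\lambda$. So fewer than $q$ inputs exceed $C\lambda$, and every discarded input is at most $C\lambda$ in magnitude. This $C$ does not depend on the constant in the $O(\cdot)$. Consequently,

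$$|d_j^{(t')}|\le|d_j^{(t'-1)}|/2+|e_j^{(t'-1)}|+C\lambda\,1_{j\notin S^o\cap S_{t'}} .$$

Iterate from $t_2$, and use that $d^{(t)}$ is supported on $S^o\cup S_t$. With $D_t=B_t\cup(S_t\setminus S^o)$, we get

$$
|d^{(t)}|\le(g^{(t)}+p^{-6})1_{S^o\cup S_t}+C\lambda1_{D_t},\qquad|D_t|\le q_t-q+2|B_t|. \tag{19}
$$

Split $d^{(t)}$ into two parts bounded by these two terms, and apply (8) to each. For $1\vee|D_t|/3\le m\le Q$,

$$
\|e^{(t)}\|_{(m)}\le C\lambda\sqrt Q\,\{\|g^{(t)}\|_{(Q)}+\lambda^2\}+C\lambda^2\sqrt{m|D_t|}. \tag{20}
$$

*Step 5: cooling.* Write $t=T_0+k$ and $m_k=\{(2/3)^kQ\}\vee r$. For a large constant $C_1$, we prove by induction on $k\le K$ that

$$
\|g^{(t)}\|_{(Q)}\le C_1\lambda^2\sqrt{Qm_k},\qquad\|g^{(t)}\|_{(m_k)}\le C_1\lambda^2m_k,\qquad|B_t|\le2(k+1)r/L^{3/2}. \tag{21}
$$

Steps 2 and 3 give the case $k=0$. Assume (21) up to $k$. Then $|B_t|\le r$ and $|D_t|\le3m_k$. Since $\lambda Q=o(\sqrt r)$, (20) gives

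$$
\|e^{(t)}\|_{(Q)}\le C\lambda^2\sqrt{Qm_k},\qquad\|e^{(t)}\|_{(m_k)}\le C\lambda^2m_k, \tag{22}
$$

where $C$ does not depend on $C_1$ once $n$ is large. Because $m_{k+1}\le m_k\le\frac32m_{k+1}$, the first two bounds in (21) pass to $k+1$ when $\frac32(C_1/2+C)\le C_1$.

For the third bound, put

$$\mu=(q_{t+1}-q)\vee(r/L^{3/2}),\qquad\varepsilon=c\lambda\mu/(QL).$$

By (16), $q\lambda^2\le2\varepsilon/\lambda\le1/L$. For small $c$, Lemma 2 shows that at most $\mu$ features have $\big||v_j^o|-h\big|\le2\varepsilon$. Since $m_{k+1}/\mu\le CL^{3/2}$, the number $N$ of features with $g_j^{(t+1)}>\varepsilon/2$ satisfies

$$N\le C\lambda^4m_{k+1}^2/\varepsilon^2\le C\lambda^2Q^2L^5\le Cr/L^2 .$$

By (18), the set $H=\{j:|\xi_j^{(t+1)}|\ge h-\varepsilon\}$ has at most $q+\mu+N$ elements. The largest inputs are selected, so at most $r/L^{3/2}+N$ elements of $H$ are discarded.

For $j\in S^o\setminus B_t$, (19) gives $|\xi_j^{(t+1)}-v_j^o|\le g_j^{(t+1)}+p^{-6}$. All but $N$ of these features thus lie in $H$. Therefore

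$$|B_{t+1}|-|B_t|\le r/L^{3/2}+2N\le2r/L^{3/2},$$

which completes the induction.

At $k=K$ we have $q_T=q$ and $m_K=r$. By (19), (21) and (22), $\|d^{(T)}\|_\infty\le C\lambda$ and $\|e^{(T)}\|_\infty\le C\lambda^2r$. Together with (16) and (17), this proves (i).

**Part (ii).** Define $\ell\asymp\lambda$ by $\Psi(\ell)=8Q$. By (10), at least $4Q-1$ features $i\ge2$ have $|z_i|>\ell$. Given $(x_1,\epsilon,z)$, the variables $\sqrt n\,G_{1i}$ for $i\ge2$ are independent Gaussians with mean $o(1)$ and variance $1+o(1)$. So whp we can choose a set $S_0$ of $Q$ such features with

$$G_{1i}\operatorname{sgn}(z_i)\ge1/(4\sqrt n).$$

Start from $\beta^{(0)}=z1_{S_0}$, and now put $e^{(t)}=v(\beta^{(t)})-z$. As in Step 1, $\|\beta^{(t)}\|\le C\lambda\sqrt Q$ for all $t$, so $\|e^{(t)}\|_{(Q)}\le C\lambda^2Q$. As in Step 2, $|\beta^{(t)}|\le|z|+g^{(t)}$, where $g^{(0)}=0$ and $\|g^{(t)}\|_{(Q)}\le C\lambda^2Q$.

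Let $\mathcal E$ consist of the features with $|z_j|>\kappa\ell-4\lambda/L$, together with those having $|e_j^{(t)}|>\lambda/L$ for some $t\le T$. Since $(1-\gamma)\kappa^2>1$, (9) gives

$$\Psi(\kappa\ell)\le CL^2p\,(Q/p)^{\kappa^2}\le qn^{-c}.$$

By (10), (16) and $T\le L^2$, it follows that $|\mathcal E|\le Cq/L^6$.

Let $R_t=(S_0\cap\dots\cap S_t)\setminus\mathcal E$. For $j\in R_t$, both $\beta_j^{(t)}$ and $\xi_j^{(t+1)}$ lie within $\lambda/L$ of $z_j$, so $|\xi_j^{(t+1)}|>\ell-\lambda/L$. For $j\notin S_t\cup\mathcal E$,

$$|\xi_j^{(t+1)}|=|z_j+e_j^{(t)}|/\kappa<\ell-\lambda/L .$$

At each step, then, either all of $R_t$ is kept or only members of $\mathcal E$ can enter. In the first case $|S_t\setminus R_t|$ does not grow, because $q_t$ is nonincreasing. In the second it grows by at most $|\mathcal E|$. Hence $|S_t\setminus R_t|\le m:=Cq/L^4$ for $t\le T$, and

$$\|\beta^{(t)}_{S_t\setminus R_t}\|_1\le C\lambda m+C\lambda^2Q\sqrt m\le C\lambda m .$$

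Every entry of $I-G$ is $O(\lambda)$, and each $i\in R_t$ has $G_{1i}\beta_i^{(t)}\ge c\lambda/\sqrt n$. Therefore, for all $t\le T$,

$$v_1(\beta^{(t)})\le C\lambda-cq\lambda/\sqrt n+C\lambda^2m\le-c'q\lambda/\sqrt n .$$

Since $\beta_1^{(0)}=0$, induction gives $\beta_1^{(t)}\le0$ and $\xi_1^{(t+1)}\le-c'q\lambda/(2\sqrt n)$. Inputs outside $\mathcal E$ are $O(\lambda)$, so feature 1 is selected at every step. Thus $|\beta_1^{(T)}|\ge cq\sqrt L/n$. ∎
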